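\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsq}{\boldsymbol{q}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lev}[1]{\lceil #1\rceil}
\newcommand{\pbar}{\overline{P}}

\title{A short proof of the third moment bounds\\ for scrambled digital nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Owen bounded the third central moment of a randomized quasi-Monte Carlo estimate that uses $n$ points of a linearly scrambled and digitally shifted net in base $2$. For smooth integrands, fixed dimension $s$ and bounded quality parameter $t$, that moment is $O(n^{-9/2+\epsilon})$. It is $O(n^{-5+\epsilon})$ if also $s\le2$, and for any fixed $s$ it is $O(n^{-5+\epsilon})$ with high probability under random generator matrices. We give a short self-contained proof of these bounds from an exact formula for the moment and one count in the dual net. The proof needs continuous mixed partial derivatives of order only one in each variable, where the original needs order two.
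\end{abstract}

\section{Introduction}

We revisit the third moment of a randomized quasi-Monte Carlo (RQMC) estimate $\hat\mu$ of an integral $\mu$ over $[0,1]^s$. This moment matters because Student's $t$ intervals lose accuracy when the replicates behind them are skewed. Such intervals covered well in the RQMC experiments of \cite{ci4rqmc}, and Pan and Owen \cite{po} studied small skewness as a possible reason.

Their main result \cite[Theorem 8]{po} is for base $2$ digital nets of $n=2^m$ points under the scramble of \cite{mato}. The dimension $s$ is fixed, and the integrand has continuous mixed partial derivatives of order up to two in each variable. With the quality parameter $t$ treated as bounded, they show that $\e((\hat\mu-\mu)^3)=O(n^{-9/2+\epsilon})$ for all $\epsilon>0$. The rate becomes $O(n^{-5+\epsilon})$ when $s\le2$, and also on a set of generator matrices whose probability under uniform sampling tends to one.

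Their proof, the only one we know of, bounds a triple Walsh series term by term. It requires Yoshiki's bound on Walsh coefficients \cite{yosh}, an enumeration of the top two bits of three indices, and a conditional independence analysis that builds on \cite{superpoly}.

Our approach is to sum before taking absolute values. The triples of Walsh indices that contribute to the third moment fall into classes according to the positions of their leading bits. Scrambling sends a triple to a uniform member of its class, which has two consequences. First, the terms of one class add up to a constant times the integral of a product of three differences of local averages of the integrand. One derivative per variable bounds that integral. Second, the constant is the fraction of the class that lies in the dual net, and a single count bounds it in every case where we need a deterministic bound. None of the three ingredients above is used, and the second derivatives are no longer needed.

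Several ideas come from earlier work. Grouping terms by resolution is how Owen \cite{owenvar} analyzed the variance of scrambled nets; see \cite[Chapter 13]{dp} for the Walsh form. Dual nets go back to \cite{np}. From \cite{po} we keep the reduction to triples that sum to zero, the pattern of their leading bits, and the aim of bounding a pair probability. We also follow that paper in handling random generators by Markov's inequality for short indices and a deterministic bound for long ones. Its proof of Theorem 7 already notes that the pair probability depends on only three bit positions per coordinate, and uses this for a union bound. What we add is the use of those classes to sum the series, and the count that replaces the conditioning.

Section~\ref{sec:back} sets up the points and the Walsh expansion. Section~\ref{sec:skew} has the exact formula and the count. Section~\ref{sec:rand} treats random generator matrices and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:example} checks the formula on an example, and Section~\ref{sec:disc} discusses its scope.

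\section{Background and notation}\label{sec:back}

Throughout, $s,m\ge1$, $n=2^m$ and $\natu_0=\{0,1,2,\dots\}$. For $\bsq\in\natu_0^s$ we put $\norm{\bsq}=\sum_jq_j$. Inequalities between vectors and the minimum $\wedge$ are componentwise. Arithmetic on bits is modulo $2$.

For $u\subseteq\{1,\dots,s\}$, let $\partial^uf$ be the derivative of $f$ taken once in each $x_j$ with $j\in u$. Our only assumption on the integrand is that
\begin{equation}\label{eq:smooth}
\text{every $\partial^uf$, including $\partial^\varnothing f=f$, is continuous on $[0,1]^s$.}
\end{equation}
We write $A=\max_u\sup_{\bsx}|\partial^uf(\bsx)|$ and $\mu=\int_{[0,1]^s}f(\bsx)\rd\bsx$.

\subsection{The scrambled points}

Let $\cc=(C_1,\dots,C_s)$ be binary $m\times m$ generator matrices of any rank. We extend each one downward by infinitely many zero rows. Let $M_j$ be an infinite lower triangular matrix with unit diagonal, and let $D_j$ be an infinite column vector. The entries of the $D_j$ and the subdiagonal entries of the $M_j$ are independent fair bits. For each column vector $i\in\{0,1\}^m$, the point $\bsx_i$ has $j$'th coordinate with binary digits
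$$M_jC_ji+D_j,$$
and $\hat\mu=n^{-1}\sum_if(\bsx_i)$. Only the first $m$ columns of $M_j$ have any effect, so this is the estimate $\hat\mu_\infty$ of \cite{po}. We ignore the null event that some digit string ends in all ones.

\subsection{The dual net and the $t$ parameter}

We identify $k\in\natu_0$ with the row vector of its bits, least significant first. Then $\natu_0^s$ is a vector space over $\{0,1\}$ under bitwise addition $\oplus$, and we call its members indices. For an index $\bsk=(k_1,\dots,k_s)$, put
$$\bsk M=(k_1M_1,\dots,k_sM_s)\in\natu_0^s
\quad\text{and}\quad
\bsk C=\sum_{j=1}^sk_jC_j\in\{0,1\}^m.$$
The dual net is the subspace $L=\{\bsk\mid\bsk C=\bszero\}$.

The \emph{level} $\lev{k}$ is the position of the highest nonzero bit of $k$, with $\lev{0}=0$. There are $2^{\ell-1}$ integers of level $\ell\ge1$. We let $\lev{\bsk}=(\lev{k_1},\dots,\lev{k_s})$. The set $B(\bsq)=\{\bsk\mid\lev{\bsk}\le\bsq\}$ is a subspace of dimension $\norm{\bsq}$.

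The quality parameter is the least $t\in\{0,\dots,m\}$ such that, whenever $\norm{\bsq}=m-t$, the first $q_j$ rows of the $C_j$ are together linearly independent. Write $d=m-t$. The map $\bsk\mapsto\bsk C$ is then injective on $B(\bsq)$ when $\norm{\bsq}\le d$, and so it has rank at least $\min(\norm{\bsq},d)$ on every $B(\bsq)$. Therefore
\begin{equation}\label{eq:dual}
|L\cap B(\bsq)|\le2^{\norm{\bsq}-\min(\norm{\bsq},d)}.
\end{equation}
In particular, each nonzero $\bsk\in L$ has $\norm{\lev{\bsk}}>d$.

\subsection{Walsh blocks}

The Walsh functions are $\wal_{\bsk}(\bsx)=(-1)^{\sum_jk_j\vec x_j}$, where $\vec x_j$ is the column of binary digits of $x_j\in[0,1)$. With $\hat f(\bsk)=\int f\,\wal_{\bsk}\rd\bsx$, the block of $f$ at level $\bsell\in\natu_0^s$ is the finite sum
$$f_{\bsell}=\sum_{\lev{\bsk}=\bsell}\hat f(\bsk)\,\wal_{\bsk}.$$
Note that $f_{\bszero}=\mu$. The following standard estimate is our only use of smoothness.

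\begin{lemma}\label{lem:block}
If \eqref{eq:smooth} holds, then $|f_{\bsell}|\le A2^{-\norm{\bsell}}$ and $f=\sum_{\bsell}f_{\bsell}$ on $[0,1)^s$.
\end{lemma}
\begin{proof}
In one variable, $\sum_{k<2^q}\wal_k(x)\wal_k(y)$ is $2^q$ if $x$ and $y$ share their first $q$ digits, and is $0$ otherwise. The Walsh terms of a function $g$ with level at most $q$ thus add up to $\Pi_qg(x)$, the average of $g$ over the dyadic interval of length $2^{-q}$ containing $x$. Hence $f_{\bsell}$ results from applying $\Pi_{\ell_j}-\Pi_{\ell_j-1}$ to $f$ in each variable $x_j$, with $\Pi_{-1}=0$.

For $\ell\ge1$, let $I\ni x$ be the dyadic interval of length $2^{-\ell}$. Let $I+h$, with $h=\pm2^{-\ell}$, be the other half of its parent. Then
$$(\Pi_\ell-\Pi_{\ell-1})g(x)=-\frac{1}{2|I|}\int_I\int_y^{y+h}g'(z)\rd z\rd y.$$
Use this for each $j\in u=\{j\mid\ell_j>0\}$, and average over the other variables. It shows that $f_{\bsell}(\bsx)$ is $\pm2^{-|u|}$ times an average of integrals of $\partial^uf$ over $|u|$-dimensional boxes of volume $2^{-\norm{\bsell}}$. This proves the bound, so $\sum_{\bsell}f_{\bsell}(\bsx)$ converges absolutely. Its partial sum over $\bsell\le(q,\dots,q)$ is the average of $f$ on a cube of side $2^{-q}$ containing $\bsx$, which tends to $f(\bsx)$.
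\end{proof}

\section{Skewness}\label{sec:skew}

The skewness of $\hat\mu$ is $\gamma=\e((\hat\mu-\mu)^3)/\e((\hat\mu-\mu)^2)^{3/2}$. In this section we study its numerator for fixed $\cc$.

For three level vectors $\tau=(\bsell_1,\bsell_2,\bsell_3)$, let
$$T(\tau)=\bigl\{(\bsk_1,\bsk_2,\bsk_3)\bigm|\bsk_1\oplus\bsk_2\oplus\bsk_3=\bszero,\ \lev{\bsk_r}=\bsell_r\text{ for }r=1,2,3\bigr\}.$$
We call $\tau$ a \emph{type} if $T(\tau)$ is nonempty and no $\bsell_r$ is $\bszero$. When three integers have bitwise sum zero, the highest bit that occurs must occur exactly twice. So for any type,
\begin{equation}\label{eq:tie}
\text{$(\ell_{1j},\ell_{2j},\ell_{3j})$ is $(0,0,0)$ or a permutation of $(a,b,b)$ with $a<b$.}
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $\tau$ be a type and let $(\bsk_1,\bsk_2,\bsk_3)\in T(\tau)$. Then $(\bsk_1M,\bsk_2M,\bsk_3M)$ is uniformly distributed on $T(\tau)$. Also
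\begin{equation}\label{eq:size}
|T(\tau)|\ge4^{-s}\,2^{\norm{\bsell_1}+\norm{\bsell_2\wedge\bsell_3}}.
\end{equation}
\end{lemma}
\begin{proof}
The set $T(\tau)$ is a product over coordinates and the $M_j$ are independent, so we may work in one coordinate $j$. The case $(0,0,0)$ is trivial. Otherwise a triple consists, in a fixed order, of any $k$ of level $a$, any $k'$ of level $b$, and $k\oplus k'$. That gives at least $2^{a+b-2}$ triples. Since $a+b=\ell_{1j}+\min(\ell_{2j},\ell_{3j})$ wherever $a$ is placed, \eqref{eq:size} follows.

Row $b$ of $M_j$ is uniform on the integers of level $b$ and independent of the earlier rows. Now $k'M_j$ is row $b$ plus some earlier rows, and adding those rows just permutes the integers of level $b$. So $k'M_j$ is also uniform on level $b$ and independent of the earlier rows. Those rows determine $kM_j$, which is uniform on level $a$ for the same reason, or trivially if $a=0$. Thus $(kM_j,k'M_j)$ is uniform on the possible pairs, and the third member is $kM_j\oplus k'M_j$.
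\end{proof}

Let $Z(\bsk)$ be the indicator of the event $\bsk M\in L$. Because $L$ is a subspace, Lemma~\ref{lem:uniform} shows that all triples in $T(\tau)$ have
\begin{equation}\label{eq:p}
\e\bigl(Z(\bsk_1)Z(\bsk_2)\bigr)=\e\bigl(Z(\bsk_1)Z(\bsk_2)Z(\bsk_3)\bigr)=p(\tau):=\frac{|T(\tau)\cap L^3|}{|T(\tau)|}.
\end{equation}
By the statement after \eqref{eq:dual},
\begin{equation}\label{eq:support}
p(\tau)>0\quad\text{implies}\quad\norm{\bsell_r}>d\ \text{ for }r=1,2,3.
\end{equation}
We put $\pbar=\sup_\tau p(\tau)$. Equivalently, $\pbar$ is the supremum of $\Pr(Z(\bsk_1)=Z(\bsk_2)=1)$ over distinct nonzero $\bsk_1$ and $\bsk_2$.

\begin{theorem}\label{thm:formula}
If \eqref{eq:smooth} holds, then
\begin{equation}\label{eq:formula}
\e\bigl((\hat\mu-\mu)^3\bigr)=\sum_{\text{\rm types }\tau}p(\tau)\int_{[0,1)^s}f_{\bsell_1}f_{\bsell_2}f_{\bsell_3}\rd\bsx.
\end{equation}
Consequently, for a constant $c_s$ depending only on $s$,
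\begin{equation}\label{eq:master}
\bigl|\e\bigl((\hat\mu-\mu)^3\bigr)\bigr|\le c_sA^3m^{3s-3}\,2^{-3d}\,\pbar.
\end{equation}
\end{theorem}
\begin{proof}
Let $e_{\bsell}=n^{-1}\sum_if_{\bsell}(\bsx_i)$. By Lemma~\ref{lem:block}, $\hat\mu-\mu=\sum_{\bsell\ne\bszero}e_{\bsell}$ with $|e_{\bsell}|\le A2^{-\norm{\bsell}}$. These bounds are summable, so we may cube the series and take expectations term by term.

With $S(\bsk)=(-1)^{\sum_jk_jD_j}$ we have $\wal_{\bsk}(\bsx_i)=S(\bsk)(-1)^{((\bsk M)C)i}$, whose average over $i$ is $S(\bsk)Z(\bsk)$. Hence
$$e_{\bsell}=\sum_{\lev{\bsk}=\bsell}\hat f(\bsk)S(\bsk)Z(\bsk).$$
The signs $S$ are independent of the indicators $Z$. Both $\e(S(\bsk_1)S(\bsk_2)S(\bsk_3))$ and $\int\wal_{\bsk_1}\wal_{\bsk_2}\wal_{\bsk_3}\rd\bsx$ equal $1$ if $\bsk_1\oplus\bsk_2\oplus\bsk_3=\bszero$ and $0$ if not. So $\e(e_{\bsell_1}e_{\bsell_2}e_{\bsell_3})=0$ when $T(\tau)$ is empty, and otherwise \eqref{eq:p} gives
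$$\e(e_{\bsell_1}e_{\bsell_2}e_{\bsell_3})
=p(\tau)\sum_{T(\tau)}\hat f(\bsk_1)\hat f(\bsk_2)\hat f(\bsk_3)
=p(\tau)\int f_{\bsell_1}f_{\bsell_2}f_{\bsell_3}\rd\bsx.$$
This proves \eqref{eq:formula}.

By Lemma~\ref{lem:block} and \eqref{eq:support}, the right side of \eqref{eq:formula} has absolute value at most $A^3\pbar\,(\sum_{\norm{\bsell}>d}2^{-\norm{\bsell}})^3$. For $\nu\ge1$, at most $(d+\nu+1)^{s-1}\le m^{s-1}(\nu+2)^{s-1}$ vectors have $\norm{\bsell}=d+\nu$. Therefore \eqref{eq:master} holds with $c_s=(\sum_{\nu\ge1}(\nu+2)^{s-1}2^{-\nu})^3$.
\end{proof}

It remains to bound the fraction $p(\tau)$.

\begin{theorem}\label{thm:count}
Every type has $p(\tau)\le4^s2^{-3d/2}$. If $s\le2$, or if some entry $\ell_{rj}$ is at least $m$, then $p(\tau)\le4^s2^{-2d}$.
\end{theorem}
\begin{proof}
We may assume that $p(\tau)>0$, so every $\norm{\bsell_r}>d$. Permuting the $\bsell_r$ does not change $p(\tau)$. Order them so that $w=\norm{\bsell_2\wedge\bsell_3}$ is the largest of the three numbers $\norm{\bsell_r\wedge\bsell_{r'}}$ with $r\ne r'$.

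We count the triples in $T(\tau)\cap L^3$. The first member lies in $L\cap B(\bsell_1)$. If $(\bsk_1,\bsk_2,\bsk_3)$ and $(\bsk_1,\bsk_2',\bsk_3')$ are two such triples with the same first member, then
$$\bsk_2\oplus\bsk_2'=\bsk_3\oplus\bsk_3'\in L\cap B(\bsell_2)\cap B(\bsell_3)=L\cap B(\bsell_2\wedge\bsell_3).$$
So there are at most $|L\cap B(\bsell_1)|\,|L\cap B(\bsell_2\wedge\bsell_3)|$ triples. By \eqref{eq:dual} and \eqref{eq:size},
$$p(\tau)\le\frac{2^{\norm{\bsell_1}-d}\;2^{w-\min(w,d)}}{4^{-s}\,2^{\norm{\bsell_1}+w}}=4^s\,2^{-d-\min(w,d)}.$$

The required lower bounds on $w$ all come from \eqref{eq:tie}. Each $\ell_{1j}$ is at most $\max(\ell_{2j},\ell_{3j})$, so
$$d<\norm{\bsell_1}\le\norm{\bsell_1\wedge\bsell_2}+\norm{\bsell_1\wedge\bsell_3}\le2w.$$
If some $\ell_{rj}\ge m$, then two of the levels in coordinate $j$ are at least $m$, and $w\ge m\ge d$. Finally, in each coordinate at most one of the three levels is below the maximum. When $s\le2$, some $\bsell_r$ is therefore maximal in every coordinate, and then $w\ge\norm{\bsell_r\wedge\bsell_{r'}}=\norm{\bsell_{r'}}>d$ for $r'\ne r$.
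\end{proof}

\section{Random generator matrices}\label{sec:rand}

The exponent $3/2$ in Theorem~\ref{thm:count} can be raised to nearly $2$ for most generator matrices. Both $t$ and $\pbar$ are functions of $\cc$, and for $0<\delta<1$ we define
$$\cc^*_\delta=\bigl\{\cc\bigm|t\le\delta m\ \text{ and }\ \pbar\le2^{-2(1-\delta)m}\bigr\}.$$

\begin{theorem}\label{thm:rand}
If all entries of the $m\times m$ matrices $C_1,\dots,C_s$ are independent fair bits, then
\begin{equation}\label{eq:fail}
\Pr(\cc\notin\cc^*_\delta)\le(m+1)^{s-1}2^{s+1-\delta m}+m^{3s}2^{-2\delta m}.
\end{equation}
\end{theorem}
\begin{proof}
Put $t_0=\lfloor\delta m\rfloor-s$. We may assume $t_0\ge0$, as otherwise the bound exceeds one. On $B(m,\dots,m)$, the map $\bsk\mapsto\bsk C$ is multiplication by a uniform random $ms\times m$ matrix. A nonzero index there lies in $L$ with probability $2^{-m}$. Two distinct nonzero indices are linearly independent, so both lie in $L$ with probability $2^{-2m}$.

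We bound $t$ by a union bound, as in \cite{lns,po}. If $t>t_0$, then $L$ contains a nonzero member of $B(\bsq)$ for one of the at most $(m+1)^{s-1}$ vectors with $\norm{\bsq}=m-t_0$. This has probability at most $(m+1)^{s-1}2^{m-t_0}2^{-m}$, which is below the first term in \eqref{eq:fail}. When $t\le t_0$, Theorem~\ref{thm:count} gives
$$p(\tau)\le4^s2^{-2(m-t_0)}\le2^{-2(1-\delta)m}$$
for all types with an entry of at least $m$.

There are at most $m^{3s}$ other types. In each of their triples, $\bsk_1$ and $\bsk_2$ are distinct nonzero members of $B(m,\dots,m)$, so $p(\tau)$ has mean $2^{-2m}$ over $\cc$. By Markov's inequality it exceeds $2^{-2(1-\delta)m}$ with probability at most $2^{-2\delta m}$. Summing over these types gives the second term.
\end{proof}

We can now state the main result. Its expectations are over the scramble and shift, with $\cc$ held fixed.

\begin{theorem}\label{thm:main}
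Let $f$ satisfy \eqref{eq:smooth}, and let $\cc$ have quality parameter $t$. For every $m\ge1$,
$$\bigl|\e\bigl((\hat\mu-\mu)^3\bigr)\bigr|\le4^sc_sA^3m^{3s-3}\times
\begin{cases}
(2^t/n)^{9/2}&\text{in all cases},\\
(2^t/n)^{5}&\text{if }s\le2,\\
n^{-5+5\delta}&\text{if }\cc\in\cc^*_\delta.
\end{cases}$$
In particular, fix $s$, $f$ and $\epsilon>0$, and let $m\to\infty$. If $t$ is bounded, or merely $o(m)$, then
$$\e\bigl((\hat\mu-\mu)^3\bigr)=O(n^{-9/2+\epsilon}).$$
If in addition $s\le2$, or if instead $\cc\in\cc^*_\delta$ for a fixed $\delta<\epsilon/5$, then
$$\e\bigl((\hat\mu-\mu)^3\bigr)=O(n^{-5+\epsilon}).$$
\end{theorem}
\begin{proof}
We use \eqref{eq:master} with $2^{-d}=2^t/n$. For the first two cases, Theorem~\ref{thm:count} bounds $\pbar$. In the third, $\pbar\le n^{-2+2\delta}$ and $2^{-3d}\le n^{-3+3\delta}$. The rates follow because $m=\log_2n$.
\end{proof}

If the variance of $\hat\mu$ is $\Omega(n^{-3})$, as is assumed for the skewness results of \cite{po}, then the two rates give $\gamma=O(n^\epsilon)$ and $\gamma=O(n^{-1/2+\epsilon})$.

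\begin{remark}
Theorem~\ref{thm:main} contains Theorem 8 of \cite{po}, where the dependence on $t$ is absorbed into the $O$ notation. The set $\cc^*$ in that theorem is constructed in the proof of their Theorem 7. With $\delta$ for their tolerance, its members satisfy $t<s\log_2m$ and $\pbar\le2^{-2(1-\delta)m}$, so it lies in $\cc^*_\delta$ for large $m$. On that smaller set, \eqref{eq:master} gives $n^{-5+2\delta}$ times a power of $m$, just as their proof does. Their bound on the failure probability is $((s-1)!\,m)^{-1}+m^{3s}2^{-2\delta m}$ for large $m$. In \eqref{eq:fail} the first of those terms is replaced by an exponentially small one.
\end{remark}

\section{Example}\label{sec:example}

As a check on \eqref{eq:formula}, take $s=1$, $f(x)=x^2$ and $C_1$ the identity matrix. The types are the three arrangements of $(a,b,b)$ with $1\le a<b$. The dual net consists of the integers whose first $m$ bits vanish, so $p(\tau)=4^{-m}$ if $a>m$ and $p(\tau)=0$ otherwise.

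On a dyadic interval of length $2^{1-b}$ with midpoint $c$, we have $f_b=\pm2^{-b}c$ and $\Pi_{b-1}f=c^2+4^{-b}/3$. Hence $f_b^2=4^{-b}(\Pi_{b-1}f-4^{-b}/3)$. Orthogonality of the blocks then gives
$$\int f_af_b^2\rd x=4^{-b}\int f_a^2\rd x=\frac{4^{-a-b}(1-4^{-a})}{3}.$$
Therefore
$$\e\bigl((\hat\mu-\mu)^3\bigr)=4^{-m}\sum_{b>a>m}4^{-a-b}(1-4^{-a})=\frac{n^{-6}}{45}-\frac{n^{-8}}{189}.$$
This is the value found from individual Walsh coefficients in \cite[Section 5]{po}.

\section{Discussion}\label{sec:disc}

The bounds rest on formula \eqref{eq:formula}, which separates the integrand from the net. The integrand enters through Lemma~\ref{lem:block} and the net through the fractions $p(\tau)$. Pan and Owen raised the possibility that integrands with one continuous derivative in each variable, but not two, might have large skewness. Theorem~\ref{thm:main} shows that such integrands obey the same third moment bounds, and so the same skewness bounds when the variance is $\Omega(n^{-3})$.

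Theorem~\ref{thm:main} also holds for the nested uniform scramble of \cite{rtms} in base $2$. Both scrambles flip digit $\nu$ of coordinate $j$ according to a random function of the preceding $\nu-1$ unscrambled digits, independently over $(j,\nu)$. That function is uniform among all binary functions for the nested scramble, and uniform among affine ones for the linear scramble. It is a standard fact that up to three distinct binary vectors are affinely independent, so a random affine function takes independent fair values on them. Any three points thus have the same joint law under the two scrambles, and the third moments of $\hat\mu$ agree. This extends the familiar agreement of the variances \cite{mato}.

We have not proved a lower bound on the variance or bounded the absolute third moment. Nor have we revisited the remark after Theorem 8 in \cite{po}, which uses second derivatives to reach $O(n^{-6+\epsilon})$ for $s\le2$. For a different measure of symmetry, see Pan \cite{quant}, who shows that the linearly scrambled estimate is asymptotically median unbiased for a class of infinitely differentiable integrands, under conditions on the generator matrices.

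\end{document}
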